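# Rank Normalization and Matchmaking Invariance for Non-Gaussian Skills in the Small-Gain Mean-Field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Nozawa's Gaussian model of a rating platform, suitable control of the rating variance makes accuracy independent of matchmaking. We ask what must be controlled when skills are not Gaussian. We work in the mean-field model, in the limit of small gain and noisy matches, with sub-Gaussian, linearly mean-reverting skills. For every non-Gaussian skill distribution, variance control gives different accuracies under random matching and perfect sorting. If ranks are instead mapped to normal scores after each period, the joint law of the skill and rating paths has the same limit under every rating-based matchmaking rule. Gaussian skills are extremal for this limit: they have the highest skill–rating correlation, yet the largest discounted estimation error. For fixed skills, the long-run joint law is an entropic optimal transport plan. Myopic matchmaking remains asymptotically optimal, but the transition from random to sorted matching can be discontinuous.

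## 1. Introduction

A competitive platform uses its ratings to choose opponents, and uses the resulting games to revise its ratings. One therefore expects the matchmaking rule to affect what the ratings know about skill. Nozawa [1] found a setting in which it does not. With Gaussian skills, a linear update, and a rating dispersion reset in each period to match the current accuracy, the accuracy evolves independently of the sorting intensity.

In a centered Gaussian population, fixing the variance is the same as fixing the whole rating histogram. The Gaussian model cannot tell us which of the two operations is responsible. This suggests a question: *does invariance come from controlling the scale of the ratings or their shape, and what does the system compute when the two differ?*

We answer this in the small-gain limit, where each match carries little information and skills move little between matches. Shape control is what matters. In this regime, matchmaking adds to a player's rating a velocity that depends on the rating alone. On the real line, only one such velocity is compatible with a prescribed histogram. A platform that enforces the histogram thus cancels the matchmaker's effect, without knowing the matching rule or the skill distribution.

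The technical difficulty is that the matching rule may be singular, may oscillate on arbitrarily fine scales, and may change in every period. The longer proofs are in the Appendix. All results concern the infinite-population model and matchmaking based on current ratings. Exact invariance at a fixed positive gain is not claimed.

### 1.1. Related Literature

*Kinetic models of ratings.* Kinetic Elo equations with a given interaction rule are studied in [3, 4]. Zanetti [5] treats evolving skills under exogenous matchups. The closest work is [1], whose update rule, matching kernel and objective we retain. It lists non-Gaussian skills as a direction for further work.

*Neutralizing the matchmaker.* Without normalization, sorting changes the spread of Elo ratings [2]. Urnings [6] corrects its transitions for known selection probabilities. Bodwin and Zhang [7] study update rules whose expected gain does not depend on the opponent. Our correction acts on the population histogram and leaves the update rule unchanged.

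*Diffusions on couplings.* Our limit equation is a one-coordinate version of the projected Langevin dynamics of Conforti, Lacker and Pal [8]; see also [9]. The form of its drift, and the idea that such dynamics dissipate entropy toward an entropic transport plan, are theirs. What is new here is its derivation from a rating algorithm under arbitrary rating-based matchmaking, and the consequences for accuracy and design. The proofs adapt two known techniques: stability of diffusions under weak convergence of drifts [10, Ch. 11], and uniqueness through Girsanov's theorem and Pinsker's inequality [11].

### 1.2. Summary of Contributions

The following hold in the small-gain limit, under Assumption 2.1.

- **Invariance under rank normalization.** The limiting skill and rating paths do not depend on matchmaking (Theorem 2.2). Variance normalization lacks this property for every non-Gaussian skill distribution (Proposition 3.3).
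- **Extremality of Gaussian skills.** The Gaussian accuracy curve bounds both the correlation and the discounted estimation error from above (Theorem 3.1).
- **The long-run law for fixed skills.** The system converges to the entropic transport plan between the skill distribution and the normal distribution (Theorem 3.4).
- **Separation and a first-order transition.** Myopic matching is asymptotically optimal (Corollary 3.5). The optimal intensity can jump as the sorting cost falls (Proposition 3.6 and Section 4).

## 2. Kinetic Model and Small-Gain Dynamics

Write $\gamma$ for the standard normal law, $\varphi$ for its density, $H(\cdot|\cdot)$ for relative entropy and $I$ for mutual information.

### 2.1. The Mean-Field Rating Cycle

**Assumption 2.1 (Skills).** The skill $(\rho_t)_{t\ge0}$ is a stationary càdlàg process. Its marginal $\mu$ has mean $0$ and variance $1$, and $\int e^{a\rho^2}d\mu<\infty$ for some $a>0$. For some $\theta\ge0$,
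$$\mathbb E[\rho_t\mid \rho_u,\ u\le s]=e^{-\theta(t-s)}\rho_s,\qquad s\le t .$$

The Ornstein–Uhlenbeck process, sampled at intervals $h$, gives the skills of [1] with persistence $\lambda=e^{-\theta h}$. Any sub-Gaussian standardized $\mu$ arises by redrawing the skill at rate $\theta$. The case $\theta=0$ is that of fixed skills. Let $\Pi$ be the weakly compact set of couplings of $\mu$ and $\gamma$.

Period $n$ takes place at time $nh$, where $0<h\le1$. The displayed rating is $\sigma X^h_n$, with $X_0^h\sim\gamma$. Let $f_n^h$ be the law of $(\rho_{nh},X_n^h)$. We fix $c,\sigma>0$ and set the gain and the outcome variance to
$$K=c\sigma h,\qquad \beta^2=\frac{2}{c^2h}. \tag{1}$$
Each period has three steps and uses fresh randomness.

**Step 1 (matching).** Draw the opponent's rating $X_n^*$ from $\mathcal K_n(X_n^h,\cdot)$, where $\mathcal K_n$ is any Markov kernel preserving the law of $X_n^h$. Draw the opponent's skill $\rho_n^*$ from $f_n^h(d\rho\mid X_n^*)$. The kernels may depend on $n$ and $h$ in any way. The kernel of [1] is
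$$X_n^*=\eta X_n^h+\sqrt{1-\eta^2}\,G,\qquad G\sim\gamma . \tag{2}$$
*Random matching* means that $X_n^*$ is independent of $X_n^h$. *Perfect sorting* means $X_n^*=X_n^h$.

**Step 2 (update).** Apply the linear update of [1]. In units of $\sigma$, and with the outcome noise written as an increment of a Brownian motion $B$, it reads
$$\widetilde X_{n+1}=X_n^h+ch\big[\rho_{nh}-\rho_n^*-\sigma(X_n^h-X_n^*)\big]+\sqrt2\,(B_{(n+1)h}-B_{nh}). \tag{3}$$

**Step 3 (normalization).** Set $X_{n+1}^h=T_{n+1}(\widetilde X_{n+1})$. Under *variance normalization*, as in [1], $T_n$ divides by the standard deviation of $\widetilde X_n$. Under *rank normalization*, $T_n$ is the increasing map sending the law of $\widetilde X_n$ to $\gamma$, so each player receives the normal score of their percentile.

A *cold start* means that the initial rating is independent of the skill path.

The scaling (1) covers every level of accuracy. For any $r\in(0,1)$, the choice $\theta=1$, $\sigma=r$, $c=2r/(1-r^2)$ agrees to leading order with the optimal stationary policy of [1] at accuracy $r$.

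### 2.2. The Limit Equation

Consider
$$dX_t=\big[c\,(\rho_t-m_t(X_t))-X_t\big]dt+\sqrt2\,dB_t,\qquad m_t(x)=\mathbb E[\rho_t\mid X_t=x]. \tag{4}$$
A *solution* on $[0,T]$ is a weak solution with $X_t\sim\gamma$ for all $t$, in which $B$ is Brownian for the filtration generated by the whole skill path and the past of $X$. Let $f_t\in\Pi$ be the law of $(\rho_t,X_t)$.

**Theorem 2.2 (Invariance Principle for Rank Normalization).** *Under Assumption 2.1, equation (4) has a cold-start solution on every $[0,T]$, unique in law. Under rank normalization with a cold start, and for every choice of matching kernels,*
$$(\rho_t,X^h_{\lfloor t/h\rfloor})_{t\le T}\ \Longrightarrow\ (\rho_t,X_t)_{t\le T}\qquad\text{as }h\to0,$$
*and $f^h_{\lfloor t/h\rfloor}\to f_t$ weakly for each $t$.*

*Proof (details in Appendix A).* Rank normalization gives $X_n^h\sim\gamma$. By Proposition A.2, every sequence $h\to0$ has a subsequence converging to a solution of (4), and the cold start passes to the limit. Lemma A.3 shows that there is only one such solution. ∎

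**Remark 2.3 (Interpretation).** Since the kernels may vary with $h$, the convergence is uniform over matchmaking rules. In the limit, a player is rewarded for the amount by which their skill exceeds the average at their own rating, whoever their opponents are.

## 3. Asymptotic Analysis and Control

Assumption 2.1 is in force throughout. Except in Section 3.3, the start is cold.

### 3.1. The Red Queen Effect without Gaussianity

For the solution of (4), define the correlation and the estimation error by
$$r_t=\mathbb E[\rho_tX_t],\qquad v_t=\mathbb E\big(\rho_t-m_t(X_t)\big)^2 .$$
Thus $v_t$ is the least mean squared error of any skill estimate based on the current rating. The Gaussian benchmark is
$$\dot{\bar r}_t=c(1-\bar r_t^{\,2})-(1+\theta)\bar r_t,\qquad \bar r_0=0,\qquad \bar v_t=1-\bar r_t^{\,2}. \tag{5}$$
This is the small-gain limit of the transition map of [1]. For $\delta>0$, write $\langle g\rangle=\delta\int_0^\infty e^{-\delta t}g_t\,dt$.

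**Theorem 3.1 (Gaussian Skills Are Extremal).** *The cold-start solution of (4) satisfies, for almost every $t$,*
$$\dot r_t=c\,v_t-(1+\theta)r_t . \tag{6}$$
*For all $t>0$ and $\delta>0$,*
$$r_t\le\bar r_t\qquad\text{and}\qquad\langle v\rangle\le\langle\bar v\rangle . \tag{7}$$
*Both are equalities for Ornstein–Uhlenbeck skills. Both are strict if $\mu\ne\gamma$.*

*Proof.* **Step 1 (Balance law).** For $s\le t$ and $g\in L^2(\gamma)$,
$$\mathbb E[\rho_t\,g(X_s)]=e^{-\theta(t-s)}\,\mathbb E[\rho_s\,g(X_s)].$$
Indeed, this holds in the discrete model, where ratings depend only on past skills and independent randomness. It passes to the limit for bounded continuous $g$ and extends by density.

Multiply the integral form of (4) by $\rho_t$ and take expectations. Since $X_0$ and $B$ are independent of the skills, and $\mathbb E[\rho_sm_s(X_s)]=1-v_s$,
$$r_t=\int_0^te^{-\theta(t-s)}(cv_s-r_s)\,ds .$$
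This gives (6), which also shows that $r_t\ge0$.

**Step 2 (Comparison).** Put
$$N_t=1-r_t^2-v_t=\mathbb E\big(m_t(X_t)-r_tX_t\big)^2\ge0 .$$
The difference $d=\bar r-r$ satisfies
$$\dot d=-\big(1+\theta+c(r+\bar r)\big)d+cN,\qquad d_0=0 .$$
Hence $d_t\ge0$, with equality exactly when $N=0$ almost everywhere on $[0,t]$. Discounting (5) and (6) gives
$$c\,\langle\bar v-v\rangle=(1+\theta+\delta)\langle d\rangle ,$$
and (7) follows.

**Step 3 (Equality).** For Ornstein–Uhlenbeck skills, solve (4) with $\bar r_tx$ in place of $m_t(x)$. The result is jointly Gaussian. Its linear moment equations are solved by $\operatorname{Var}X_t=1$ and $\mathbb E[\rho_tX_t]=\bar r_t$. It is therefore the solution of (4), and equality holds in (7).

Conversely, suppose $d_t=0$ for some $t>0$. Then $m_s(x)=r_sx$ for almost every $s\le t$, so (4) is linear on $[0,t]$. For $\tau\le t$,
$$X_\tau=G_\tau+c\int_0^\tau \exp\Big(-\int_s^\tau(1+cr_u)\,du\Big)\rho_s\,ds ,$$
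where $G_\tau$ is independent of the skills. Cramér's theorem states that independent summands of a Gaussian variable are Gaussian. The last term is thus Gaussian. Divided by $c\tau$, it converges to $\rho_0$ in $L^2$ as $\tau\to0$, so $\mu=\gamma$. ∎

**Remark 3.2 (Interpretation).** The familiar argument that Gaussian signals are hardest to estimate uses the best linear estimator. It does not apply here: by (7), the best linear estimate from $X_t$ is *worse* for non-Gaussian skills. The balance law shows that the nonlinear part of $m_t$ more than repays this loss on discounted average. Correlation and estimation error therefore rank Gaussian and non-Gaussian populations in opposite orders.

### 3.2. Scale Control Alone

**Proposition 3.3 (Failure of Invariance under Variance Normalization).** *Under variance normalization with a cold start, the skill–rating correlation in period $\lfloor t/h\rfloor$ converges to $\bar r_t$ under random matching and to $r_t$ under perfect sorting. If $\mu\neq\gamma$, these limits differ at every $t>0$.*

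*Proof.* Under random matching, let $q_n$ be the correlation in period $n$. From (3),
$$\mathbb E[\rho_{(n+1)h}\widetilde X_{n+1}]=e^{-\theta h}\big((1-K)q_n+ch\big),$$
$$\mathbb E\widetilde X_{n+1}^2=1-2K+2chq_n+2h+O(h^2).$$
Thus $q_{n+1}=q_n+h[c(1-q_n^2)-(1+\theta)q_n]+O(h^2)$, which is an Euler scheme for (5).

Under perfect sorting, $\mathbb E[\rho_{nh}-\rho_n^*\mid X_n^h]=0$. The normalizing factor $L_n\le1$ therefore satisfies $L_n^{-2}=1+2h+O(h^2)$. The characteristic function $\chi_n$ of $X_n^h$ obeys
$$\chi_{n+1}(\xi)=e^{-hL_n^2\xi^2}\chi_n(L_n\xi)+O(h^2\xi^2).$$
The function $e^{-\xi^2/2}$ obeys the same relation, so $|\chi_n(\xi)-e^{-\xi^2/2}|\le Cnh^2\xi^2$. The rating marginals thus tend to $\gamma$, and Proposition A.2 and Lemma A.3 identify the limit as the solution of (4). The correlations converge by uniform integrability. The last claim follows from Theorem 3.1. ∎

### 3.3. The Long-Run Law for Fixed Skills

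For $f\in\Pi$, define
$$\mathcal F(f)=I(\rho;X)-c\,\mathbb E[\rho X],\qquad(\rho,X)\sim f .$$
Minimizing $\mathcal F$ is the entropic transport problem with quadratic cost. It has a unique minimizer, the *Schrödinger bridge*, of the form
$$\pi_c(d\rho,dx)=e^{c\rho x-\psi_1(\rho)-\psi_2(x)}\mu(d\rho)\gamma(dx)$$
with $\psi_1\in L^1(\mu)$ and $\psi_2\in L^1(\gamma)$ [12, Thm. 4.2]. Consequently $H(f|\pi_c)=\mathcal F(f)-\mathcal F(\pi_c)$ on $\Pi$.

**Theorem 3.4 (Long-Run Law).** *Let skills be fixed and use rank normalization. If $h\to0$ and $nh\to\infty$, then $f_n^h\to\pi_c$ weakly, for arbitrary matching kernels and arbitrary initial laws $f_0^h\in\Pi$. The cold-start solution of (4) also satisfies $f_t\to\pi_c$ as $t\to\infty$.*

The proof is in Appendix B. The limit is thus the most skill-correlated of all standard normal ratings that carry no more information about skill than it does. The matchmaker has no influence on it.

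### 3.4. Optimal Matchmaking

We now use rank normalization and the kernel (2), with intensities $\eta_n\in[0,1)$. Let $\mathsf H_k$ be the orthonormal Hermite polynomials, and set $\alpha_k(f)=\int\rho\,\mathsf H_k(x)\,df$. These are the Hermite coefficients of $\mathbb E_f[\rho\mid X]$, so $\sum_k\alpha_k^2\le1$. The kernel (2) multiplies $\mathsf H_k$ by $\eta^k$. Hence the match quality of [1] is
$$\mathbb E[\rho_{nh}\rho_n^*]=Q(f_n^h,\eta_n),\qquad Q(f,\eta)=\sum_{k\ge1}\alpha_k(f)^2\eta^k . \tag{8}$$
For a Gaussian $f$ only the term $\eta r^2$ remains.

Let the sorting cost $C\ge0$ be continuous on $[0,1)$, with $C(0)=0$ and $C(1^-)=\infty$. Define
$$J_h=h\sum_{n\ge0}e^{-\delta nh}\big[Q(f_n^h,\eta_n)-C(\eta_n)\big],\qquad V(f)=\max_{0\le\eta<1}\big[Q(f,\eta)-C(\eta)\big].$$

**Corollary 3.5 (Asymptotic Separation).** *For fixed $c,\sigma$ and a cold start,*
$$\lim_{h\to0}\ \sup_{(\eta_n)}J_h=\int_0^\infty e^{-\delta t}V(f_t)\,dt .$$
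*The policy that maximizes current net utility in each period attains this limit.*

*Proof.* Each $\alpha_k$ is weakly continuous on $\Pi$, because the marginals are fixed and have all moments. Since $Q\le1$, the maximum defining $V$ may be restricted to a fixed interval $[0,\bar\eta]$ with $\bar\eta<1$. There (8) converges uniformly in $(f,\eta)$. So $V$ is continuous, and $0\le V\le1$.

Every policy satisfies $J_h\le h\sum_ne^{-\delta nh}V(f_n^h)$, with equality for the myopic policy. By Theorem 2.2 and dominated convergence, this sum has the stated limit along every sequence of policies. ∎

For the barrier cost $C(\eta)=\kappa\eta/(1-\eta)$, the Gaussian optimum $\max(0,1-\sqrt\kappa/r)$ of [1] is continuous in $\kappa$. Continuity can fail for other skill distributions.

**Proposition 3.6 (First-Order Transition).** *Let $f\in\Pi$ satisfy $\alpha_2^2>\alpha_1^2$, and use the barrier cost. There are $\kappa_*>\alpha_1^2$ and $\eta_*\in(0,1)$ with the following properties. For $\kappa>\kappa_*$, the only maximizer of $Q(f,\cdot)-C$ is $0$. For $0<\kappa<\kappa_*$, every maximizer is at least $\eta_*$.*

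*Proof.* Net utility equals $\frac{\eta}{1-\eta}(\Gamma(\eta)-\kappa)$, where
$$\Gamma(\eta)=(1-\eta)\sum_{k\ge1}\alpha_k^2\eta^{k-1}.$$
This function is continuous on $[0,1]$, with $\Gamma(0)=\alpha_1^2$, $\Gamma(1)=0$ and $\Gamma'(0)=\alpha_2^2-\alpha_1^2>0$. Its maximum $\kappa_*$ thus exceeds $\alpha_1^2$ and is attained at some $\eta_*\in(0,1)$.

If $\kappa>\kappa_*$, net utility is negative for every $\eta>0$. If $\kappa<\kappa_*$ and $\eta<\eta_*$, it is at most $\frac{\eta}{1-\eta}(\kappa_*-\kappa)$, which is less than its value at $\eta_*$. ∎

## 4. A Worked Example: A Small Elite

The rating dynamics can produce the laws required by Proposition 3.6. Let skills be fixed and take two values at distance $\Delta$, with the higher value having probability $\gamma((z,\infty))$.

Let $\pi_\infty$ be the coupling that gives the higher skill exactly to the ratings above $z$. It is the unique maximizer of $\mathbb E[\rho X]$ on $\Pi$. Since $0\le I\le\log2$ and $\mathcal F(\pi_c)\le\mathcal F(\pi_\infty)$, the correlation under $\pi_c$ is within $(\log 2)/c$ of that maximum. By compactness, $\pi_c\to\pi_\infty$ as $c\to\infty$. Therefore
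$$\alpha_1(\pi_c)\to\Delta\,\varphi(z),\qquad \alpha_2(\pi_c)\to\frac{\Delta\,z\,\varphi(z)}{\sqrt2}.$$

If $z>\sqrt2$, then $\alpha_2^2>\alpha_1^2$ at $\pi_c$ for all large $c$. By Theorem 3.4, the same holds at $f_t$ for all large $t$.

This covers every elite of at most $7.8\%$ of the players. Sorting becomes worthwhile at a cost above the Gaussian threshold $\kappa=r^2$, and it starts at a strictly positive intensity. Mild sorting rarely brings two elite players together, so the platform should sort firmly or not at all.

## 5. Conclusion

In the small-gain mean-field limit, the conclusions of [1] extend in three different ways.

1. *Invariance and separation* hold for all skills satisfying Assumption 2.1, provided the platform normalizes ranks. Normalizing the variance is insufficient.
2. *The Gaussian accuracy formula* becomes a sharp bound. It is the best case for correlation and the worst case for discounted error.
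3. *Continuity of the matching transition* depends on the skill distribution and can fail.

We have not treated finite populations or nonlinear outcomes. We also leave open whether (4) has a unique steady state when non-Gaussian skills drift.

## Appendix A. Derivation of the Small-Gain Limit

Constants $C$ do not depend on $h$, the kernels, or the truncation level $R$. We use two standard consequences of Girsanov's theorem.

**(G1)** If $dZ=A\,dt+\sqrt2\,dB$ with $A$ progressively measurable, and $\zeta$ is known at time $0$, then
$$H\big(\operatorname{Law}(\zeta,Z-Z_0)\,\big|\,\operatorname{Law}(\zeta)\otimes\operatorname{Law}(\sqrt2B)\big)\le\tfrac14\,\mathbb E\int_0^TA_t^2\,dt .$$
This is [13, Prop. 1], applied conditionally on $\zeta$.

**(G2)** Suppose $dZ=b(t,Z_t)\,dt+\sqrt2\,dB$, and $\int_0^Tb^2dt$ is almost surely finite along both $Z$ and $Z_0+\sqrt2B$. Then the two path laws are equivalent, with the Girsanov exponential as density [14, Thm. 7.7].

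### A.1. Averaging of Oscillating Drifts

Write $[s]=h\lfloor s/h\rfloor$. Let $\mathbb W$ be the law on $D([0,T])\times C([0,T])$ under which $\rho$ is the skill process and $Z$ is an independent copy of $G+\sqrt2B$, with $G\sim\gamma$ independent of $B$.

**Lemma A.1.** *Let $g_h$ be uniformly bounded Borel functions on $[0,T]\times\mathbb R$ converging weak-$*$ to $g$. For each $t\le T$,*
$$\int_0^tg_h(s,Z_{[s]})\,ds\to\int_0^tg(s,Z_s)\,ds\quad\text{in }L^2(\mathbb W).$$

*Proof.* Expand the expected squared difference into three double time integrals. The strip $|s-s'|\le2h$ contributes $O(h)$. Outside it, the terms integrate $g_h\otimes g_h$, $g_h\otimes g$ and $g\otimes g$ against the Gaussian density of $(Z_s,Z_{s'})$, with two, one or none of the times rounded.

By Scheffé's lemma, these kernels converge in $L^1([0,t]^2\times\mathbb R^2)$ to the unrounded density. The tensor products converge weak-$*$ to $g\otimes g$, because sums of product functions are dense in $L^1$. The three integrals therefore have the same limit. ∎

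### A.2. Compactness and Identification

**Proposition A.2.** *Let $h\to0$ along a sequence, with either normalization and arbitrary kernels. Suppose that $I(\rho_{[0,T]};X_0^h)\le I_0<\infty$ and that $\operatorname{Law}(X^h_{\lfloor t/h\rfloor})\to\gamma$ for each $t\le T$. Along a subsequence, the paths converge in law to a solution of (4) with $I(\rho_{[0,T]};X_0)\le I_0$, and $f^h_{\lfloor t/h\rfloor}\to f_t$ for each $t\le T$.*

*Proof.* **Step 1 (Normalization as a drift).** Set $\widetilde X_0=X_0^h$ and $T_0=\mathrm{id}$. By (3), $\widetilde X_{n+1}$ is within $Ch$ in $L^2$ of the sum of $X_n^h$ and an independent $\mathcal N(0,2h)$ variable.

Under rank normalization, $\|X_{n+1}^h-\widetilde X_{n+1}\|_2$ equals the Wasserstein distance $W_2(\operatorname{Law}\widetilde X_{n+1},\gamma)$, since increasing maps are optimal on the line. Under variance normalization it equals $|1-\|\widetilde X_{n+1}\|_2|$. In both cases it is at most $Ch+\sqrt{1+2h}-1$, so
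$$\|X_n^h-\widetilde X_n\|_2\le Ch\quad\text{for all }n. \tag{9}$$

Define
$$U_n=-c\rho_n^*-c\sigma(X_n^h-X_n^*),\qquad A_n=\frac{X_n^h-\widetilde X_n}{h}+c\rho_{nh}+U_n .$$
Then $\|A_n\|_2\le C$ for all $n$, and the continuous process
$$Z_t=X_0^h+\int_0^tA_{\lfloor s/h\rfloor}\,ds+\sqrt2B_t \tag{10}$$
satisfies $Z_{nh}=\widetilde X_n$. Summing second moments over $n\le T/h$ shows that $\max_n|X_n^h-\widetilde X_n|$ and $\max_nh|A_n|$ tend to $0$ in $L^2$. Hence $\sup_{t\le T}|Z_t-X^h_{\lfloor t/h\rfloor}|\to0$ in probability. Also $\|\rho_t-\rho_{[t]}\|_2^2\le2\theta h$. It therefore suffices to study the law $\mathbb P_h$ of $(\rho,Z)$.

**Step 2 (Compactness).** By (G1) and the chain rule for entropy,
$$H(\mathbb P_h|\mathbb W)\le I_0+CT .$$
The densities $d\mathbb P_h/d\mathbb W$ are thus uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges to some $\mathbb P\ll\mathbb W$ on every bounded measurable functional. Uniform integrability also shows that the bounded differences in Lemma A.1 tend to $0$ in $L^1(\mathbb P_h)$.

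Under $\mathbb P$, the skill path has its given law and $Z_t\sim\gamma$. The bound on the initial information holds by lower semicontinuity.

**Step 3 (The limiting velocity).** Let $w_n(X_n^h)=\mathbb E[U_n\mid X_n^h]$. For $nh\le s<(n+1)h$, set
$$u_h(s,z)=\frac{T_n(z)-z}{h}+w_n(T_n(z)).$$
Then $\|u_h(s,Z_{[s]})\|_2\le C$, and
$$A_n=c\rho_{nh}+u_h(s,Z_{[s]})+\big(U_n-w_n(X_n^h)\big). \tag{11}$$
The opponent is drawn using $X_n^h$ and fresh randomness only. The last terms in (11) are therefore martingale differences, and their contribution to (10) is $O(\sqrt h)$ in $L^2$.

For integers $R\ge1$, let $u_h^R$ be $u_h$ clipped to $[-R,R]$. Since $|u_h-u_h^R|\le u_h^2/R$,
$$\mathbb E\int_0^T|u_h-u_h^R|(s,Z_{[s]})\,ds\le C/R . \tag{12}$$
Pass to a diagonal subsequence along which, for all $R<R'$, both $u_h^R\to u^R$ and $|u_h^R-u_h^{R'}|\to e^{R,R'}$ weak-$*$. Then $|u^R-u^{R'}|\le e^{R,R'}$ almost everywhere. Step 2, Lemma A.1 and (12) give
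$$\int_0^T\!\!\int e^{R,R'}d\gamma\,ds=\lim_{h\to0}\mathbb E\int_0^T|u_h^R-u_h^{R'}|(s,Z_{[s]})\,ds\le C/R .$$
Thus $u^R$ converges in $L^1(ds\otimes\gamma)$ to some $u$.

**Step 4 (The limiting noise).** On path space define
$$M_t^R=Z_t-Z_0-\int_0^t\big(c\rho_s+u^R(s,Z_s)\big)ds ,$$
and define $M$ in the same way with $u$. By (10)–(12) and Lemma A.1, in the discrete model
$$\limsup_{h\to0}\mathbb E|M_t^R-\sqrt2B_t|\le C/R .$$

Let $s<t$, and let $F$ be a measurable function of $(\rho,Z_{[0,s]})$ with $|F|\le1$. In the discrete model, $F$ is independent of $B_t-B_s$. Hence, for $\xi\in\mathbb R$,
$$\Big|\mathbb E_{\mathbb P}\Big[F\big(e^{i\xi(M_t^R-M_s^R)}-e^{-\xi^2(t-s)}\big)\Big]\Big|\le C|\xi|/R .$$
As $R\to\infty$, $M_t^R\to M_t$ in $L^1(\mathbb P)$. So $M/\sqrt2$ is a Brownian motion under $\mathbb P$ in the required filtration.

**Step 5 (Elimination of the matchmaker).** Let $m_s(x)=\mathbb E_{\mathbb P}[\rho_s\mid Z_s=x]$ and $g\in C_c^\infty(\mathbb R)$. Itô's formula, the fact that $Z_s\sim\gamma$, and Gaussian integration by parts give
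$$0=\int_0^t\!\!\int\big[(cm_s+u)g'+g''\big]d\gamma\,ds=\int_0^t\!\!\int(cm_s+u+x)\,g'\,d\gamma\,ds .$$
For almost every $s$, the function $(cm_s(x)+u(s,x)+x)\varphi(x)$ is therefore constant in $x$. It is integrable on $\mathbb R$, so it vanishes. Thus $u=-cm_s-x$, which is (4). ∎

### A.3. Uniqueness

**Lemma A.3.** *Two solutions of (4) with the same law of $(\rho,X_0)$ have the same law.*

*Proof.* Let $m,\hat m$ be their regression functions. Let $\mathcal H_t$ be the relative entropy between their laws of $(\rho,X_{[0,t]})$.

Both $m_s$ and $\hat m_s$ have norm at most $1$ in $L^2(\gamma)$. The density of $X_0+\sqrt2B_s$ is bounded by a multiple of $\varphi$ on compact sets, uniformly in $s$. Since paths are bounded, (G2) applies to both solutions, conditionally on $(\rho,X_0)$. Dividing the two densities gives
$$\mathcal H_t=\frac{c^2}{4}\int_0^t\|m_s-\hat m_s\|_{L^2(\gamma)}^2\,ds<\infty .$$

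Let $\varepsilon(R)=\int_{|\rho|>R}\rho^2d\mu\le Ce^{-aR^2/2}$. Split $\rho$ at $|\rho|=R$. Apply Pinsker's inequality to the conditional laws given $X_s$ for the bounded part, and Jensen's inequality for the two tails. The rating marginals agree, so
$$\|m_s-\hat m_s\|_{L^2(\gamma)}^2\le6R^2H(f_s|\hat f_s)+6\varepsilon(R)\le6R^2\mathcal H_s+6\varepsilon(R).$$
Grönwall's inequality gives $\mathcal H_t\le R^{-2}\varepsilon(R)e^{3c^2R^2t/2}$. Letting $R\to\infty$ shows that $\mathcal H_t=0$ for $t\le a/(4c^2)$. Repeating the argument on consecutive intervals of this length covers $[0,T]$. ∎

## Appendix B. Fixed Skills and Proof of Theorem 3.4

For $\nu=p\gamma$ with $p$ locally absolutely continuous, call $S=p'/p$ its score. We use two known facts.

**(E1)** Let $\nu_t$ be the marginals of $dX=(b(t,X)-X)dt+\sqrt2\,dB$. Suppose that $H(\nu_0|\gamma)<\infty$ and $\int_0^T\!\int b^2d\nu_t\,dt<\infty$. Then the scores exist for almost every $t$, lie in $L^2(\nu_t\,dt)$, and
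$$H(\nu_t|\gamma)=H(\nu_0|\gamma)+\int_0^t\!\!\int S(b-S)\,d\nu_s\,ds .$$
See [15, Thm. 7.4.1] for the integrability, and [16, Thm. 8.3.1 and Ch. 10] for the chain rule.

**(E2)** Let $\nu,\nu'$ have finite entropy relative to $\gamma$, and let $\nu$ have score $S\in L^2(\nu)$. If $y$ is the increasing map from $\nu$ to $\nu'$, then
$$H(\nu|\gamma)-H(\nu'|\gamma)\le\int\Big[S\,(x-y)-\tfrac12(x-y)^2\Big]d\nu .$$
See [17] and [16, Ch. 10].

### B.1. An Entropy Estimate

We need an inequality of the projected log-Sobolev type introduced in [8]. The following one-dimensional form suffices, and we do not optimize its constant.

**Lemma B.1.** *Let $(\rho,X)\sim f\in\Pi$ have finite mutual information. Suppose that the laws of $X$ given $\rho$ have scores $S(\rho,\cdot)$ with $S\in L^2(f)$. Put $m(x)=\mathbb E[\rho\mid X=x]$ and $b=c(\rho-m(X))$. Then*
$$\mathbb E[bS]=c\,\mathbb E[\rho X]\qquad\text{and}\qquad H(f|\pi_c)\le\mathbb E(S-b)^2 .$$

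*Proof.* Let $p$ be the density of $f$ relative to $\mu\otimes\gamma$. By Cauchy–Schwarz, $(1+|\rho|)\partial_xp\in L^1(\mu\otimes\gamma)$. We may thus differentiate $\int p\,d\mu=1$ and $m=\int\rho p\,d\mu$ in $x$. This gives
$$\mathbb E[S\mid X]=0,\qquad c\,m'(X)=\mathbb E[bS\mid X],\qquad m'\in L^1(\gamma).$$
Since $(S-b)^2\ge-4bS$, it follows that
$$4c\,\mathbb E(m')_-\le\mathbb E(S-b)^2 . \tag{13}$$

Let $Y\sim\gamma$ be coupled to $X$ in any way. For an event $A$ of probability $\gamma((|z|,\infty))$,
$$\mathbb E[Y_\pm\mathbf 1_A]\le\mathbb E(Y-|z|)_++|z|\,\mathbb P(A)=\varphi(z).$$
Apply this to $\{X>z\}$ for $z\ge0$ and to its complement for $z<0$. It justifies Fubini's theorem in
$$\mathbb E[m(X)Y]=\int m'(z)\,\mathbb E[Y\mathbf 1_{X>z}]\,dz ,$$
and it gives $|\mathbb E[Y\mathbf 1_{X>z}]|\le\varphi(z)$. Taking $Y=X$ yields $\mathbb E[\rho X]=\mathbb E m'$, which proves the first claim. For general $Y$,
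$$\mathbb E[m(X)(Y-X)]\le\mathbb E|m'|-\mathbb Em'=2\,\mathbb E(m')_- . \tag{14}$$

Now choose $Y$ increasing in $X$ for each $\rho$, with $(\rho,Y)\sim\pi_c$. Applying (E2) conditionally on $\rho$,
$$\mathcal F(f)-\mathcal F(\pi_c)\le\mathbb E\Big[(S-b)(X-Y)-\tfrac12(X-Y)^2\Big]+c\,\mathbb E[m(X)(Y-X)].$$
The first term is at most $\frac12\mathbb E(S-b)^2$. By (13) and (14), so is the second. ∎

### B.2. Proof of Theorem 3.4

**Step 1 (The limit equation).** Take a solution of (4) with $I(\rho;X_0)\le I_0$. Apply (E1) conditionally on $\rho$, with $b=c(\rho-m_t(x))$. Since entropy is nonnegative and $S(b-S)\le(b^2-S^2)/2$,
$$\int_0^T\mathbb ES^2\,dt\le2I_0+c^2T .$$
We may therefore average (E1) over $\rho$, obtaining $\frac{d}{dt}I(\rho;X_t)=\mathbb E[S(b-S)]$.

From (4) and Lemma B.1,
$$c\,\frac{d}{dt}\mathbb E[\rho X_t]=\mathbb Eb^2-c\,\mathbb E[\rho X_t]=\mathbb Eb^2-\mathbb E[bS].$$
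Hence, for almost every $t$,
$$\frac{d}{dt}H(f_t|\pi_c)=-\mathbb E(S-b)^2\le-H(f_t|\pi_c).$$
Since $H(f_0|\pi_c)\le I_0+2c$, we conclude that
$$H(f_T|\pi_c)\le(I_0+2c)\,e^{-T}. \tag{15}$$
This proves the claim for the cold-start solution.

**Step 2 (A uniform information bound).** In the discrete model, let $\ell=\lceil1/h\rceil$ and $\tau=\ell h\in[1,2]$. For $k\ge\ell$ put $s=(k-\ell)h$. By (10),
$$\widetilde X_k=\int_s^{s+\tau}\Big(A_{\lfloor t/h\rfloor}+\frac{Z_s}{\tau}\Big)dt+\sqrt2\,(B_{s+\tau}-B_s).$$
By (9) and the bound on $A_n$, the integrand is bounded in $L^2$ by a constant depending only on $c$ and $\sigma$. Then (G1) gives
$$I(\rho;X_k^h)\le H\big(\operatorname{Law}(\rho,\widetilde X_k)\,\big|\,\mu\otimes\mathcal N(0,2\tau)\big)\le C_1 ,$$
where $C_1$ does not depend on $h$, $k$, the kernels or the initial law.

**Step 3 (The joint limit).** Let $f$ be a weak limit point of $f_n^h$ as $h\to0$ and $nh\to\infty$. Fix $T$, and restart the model in period $k=n-\lfloor T/h\rfloor$. Eventually $k\ge\ell$, so Proposition A.2 applies with $I_0=C_1$. It shows that $f$ is the time-$T$ law of a solution of (4).

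By (15), $H(f|\pi_c)\le(C_1+2c)e^{-T}$. As $T$ is arbitrary, $f=\pi_c$. Compactness of $\Pi$ completes the proof. ∎

## References

[1] W. Nozawa, Mean-field analysis and optimal control of a dynamic rating and matchmaking system, arXiv:2512.22038.

[2] W. Nozawa, Variance scaling of Elo ratings under rating-based matching, arXiv:2612.36369.

[3] P.-E. Jabin and S. Junca, A continuous model for ratings, *SIAM J. Appl. Math.* 75 (2015).

[4] B. Düring, M. Torregrossa and M.-T. Wolfram, Boltzmann and Fokker–Planck equations modelling the Elo rating system with learning effects, *J. Nonlinear Sci.* 29 (2019).

[5] L. Zanetti, Matrix concentration inequalities for time-inhomogeneous Markov chains, arXiv:2605.24445.

[6] M. Bolsinova, G. Maris, A. Hofman, H. van der Maas and M. Brinkhuis, Urnings: a new method for tracking dynamically changing parameters in paired comparison systems, *J. R. Stat. Soc. C* 71 (2022).

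[7] G. Bodwin and F. Zhang, Opponent indifference in rating systems: a theoretical case for Sonas, arXiv:2209.03950.

[8] G. Conforti, D. Lacker and S. Pal, Projected Langevin dynamics and a gradient flow for entropic optimal transport, arXiv:2309.08598.

[9] Q. Feng, N. Sauldubois and X. Zhang, Initialization stability and convergence of projected Langevin dynamics, arXiv:2610.35369.

[10] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer, 1979.

[11] D. Lacker, On a strong form of propagation of chaos for McKean–Vlasov equations, *Electron. Commun. Probab.* 23 (2018).

[12] M. Nutz, *Introduction to Entropic Optimal Transport*, lecture notes, Columbia University, 2022.

[13] J. Lehec, Representation formula for the entropy and functional inequalities, *Ann. Inst. Henri Poincaré Probab. Stat.* 49 (2013).

[14] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

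[15] V. I. Bogachev, N. V. Krylov, M. Röckner and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*, AMS, 2015.

[16] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[17] D. Cordero-Erausquin, Some applications of mass transport to Gaussian-type inequalities, *Arch. Ration. Mech. Anal.* 161 (2002).
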